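\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Generic Gambling in Dynamic Coalition Portfolio Selection with Heterogeneous Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the time-consistent investment of a coalition of equally weighted Epstein--Zin agents in a Black--Scholes market. The agents differ only in their discount rates. With a power bequest utility, the coalition holds Merton's proportion, which vanishes with the risk premium. We prove that this behavior is exceptional. Suppose that two discount rates differ. Among the smooth, strictly concave bequest utilities comparable to the power one, there is a $C^2$-open and dense set for which the unique regular equilibrium keeps gambling as the Sharpe ratio tends to zero: from an interval of initial wealths, the realized variance of log wealth stays bounded away from zero, with probability bounded away from zero. On the infinite horizon, under an impatience condition, we construct time-dependent equilibria with the same property although the preferences are exactly homothetic. For two agents, under a stability condition which always holds for risk aversion above one, we compute the critical Sharpe ratio below which there are travelling-wave equilibria that never settle at Merton's proportion.

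\medskip
\noindent\textbf{Keywords.} Portfolio selection, coalition, recursive utility, time-inconsistency, equilibrium HJB equation, gambling, symmetry breaking.

\medskip
\noindent\textbf{AMS subject classifications.} 91G10, 91B10, 93E20, 35K55, 35B32.

\section{Introduction}

Since Merton \cite{Merton}, it has been known that an investor with constant relative risk aversion (CRRA, for short) $\gamma$ should keep the proportion
$$\pi_M=\frac{\mu-\nu}{\gamma\sigma^2}$$
of wealth in a stock with risk premium $\mu-\nu$ and volatility $\sigma$. Time preference does not enter this rule. The rule survives non-exponential discounting, when optimality is replaced by the equilibrium notion of Strotz \cite{Strotz}; see \cite{EP,MN,Yong}. Wang and Zhou \cite{WZ} showed that it also survives in a coalition of agents with recursive utilities \cite{DE}, who have the same risk aversion and the same elasticity of intertemporal substitution (EIS, for short) but different discount rates. They concluded that the difficulty of managing a coalition lies in consumption, while investment is a matter of common interest.

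These formulas are obtained from a homogeneous ansatz for the value functions. The purpose of this paper is to find out whether the conclusion comes from the agents' agreement about risk, or only from exact homogeneity. We test it by letting the Sharpe ratio $\kappa=(\mu-\nu)/\sigma$ tend to zero. The stock then becomes a fair bet, and a group of risk-averse agents should withdraw from it. We say that the coalition \emph{gambles} if it does not (Definition \ref{def:gamble}).

Our contributions are as follows.

\medskip
(i) On a finite horizon, if the discount rates are not all equal, the coalition gambles for a $C^2$-open and dense set of common bequest utilities in the class $\mathscr H$ of Section \ref{sec:model} (Theorem \ref{thm:finite}). This holds for any number of agents, any risk aversion and EIS different from one, and any horizon, however small the difference in discount rates. The regular equilibrium is unique, so no selection is involved.

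\medskip
(ii) On the infinite horizon no perturbation of the preferences is needed. Under an impatience condition, the homothetic model with unequal discount rates has smooth, time-dependent Markov equilibria which gamble (Theorem \ref{thm:infinite}).

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Discount rates & Bequest utility & Gambling\\ \hline
Equal & Any if $\gamma\le 1/{\rm EIS}$; near CRRA otherwise & No\\ \hline
Unequal & CRRA & No\\ \hline
\textbf{Unequal} & \textbf{Open dense subset of $\mathscr H$} & \textbf{Yes}\\ \hline
\textbf{Unequal} & \textbf{Infinite horizon, under (A2)} & \textbf{In some equilibria}\\ \hline
\end{tabular}

\medskip
Table 1: The coalition's investment as the Sharpe ratio tends to zero
\end{center}

(iii) For two agents we compute a critical Sharpe ratio for each constant equilibrium that is stable against wealth-independent perturbations (Theorem \ref{thm:wave}). Above it, the constant solution is locally unique. Below it, there are travelling-wave equilibria whose investment lies on both sides of $\pi_M$ at all times.

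\medskip
The proofs of (i) and (ii) play two facts against each other. For every $\kappa>0$, the coalition's value function is concave. On the other hand, as long as the coalition takes little risk, short-wave perturbations of that function obey a linear equation which amplifies them, and the amplification cannot be reconciled with concavity. So risk must be taken.

\subsection{Literature review on group and time-inconsistent investment}

Under commitment, a group's risk tolerance is the sum of its members' risk tolerances (Wilson \cite{Wilson}). Without commitment, heterogeneous discounting makes a utilitarian group time-inconsistent (Jackson and Yariv \cite{JY}). The recursive coalition model is due to Wang, Yong, and Zhou \cite{WYZ} and to \cite{WZ}. Ekeland and Pirvu \cite{EP} found multiple infinite-horizon equilibria under non-exponential discounting, all of which invest $\pi_M$. Mbodji and Pirvu \cite{MP} showed that discounting affects the hedging demand under stochastic volatility. Our market has constant coefficients, so there is no hedging demand.

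The closest economic results concern quasi-hyperbolic saving in discrete time, where consumption rules can be irregular (Harris and Laibson \cite{HL}) and indeterminate (Krusell and Smith \cite{KS}). Chatterjee and Eyigungor \cite{CE} showed that a positive lower bound on wealth produces discontinuities at which the consumer prefers lotteries. Thus the idea that time-inconsistency can create a demand for lotteries is not ours. What we add is that gambling is generic in a frictionless continuous-time portfolio model, occurs in the unique regular equilibrium, and can occur under exactly homothetic preferences. When $\gamma=1/{\rm EIS}$, our coalition behaves as one expected-utility investor with discount function $\frac1N\sum_ie^{-\rho_it}$. To our knowledge, the results are new in that case too.

\subsection{Literature review on equilibrium HJB equations}

Equilibrium HJB equations were introduced by Yong \cite{Yong}. L\"u, Ma, and Wang \cite{LMW1} recently proved their global well-posedness with controlled diffusion, for additive costs, compact control sets, and uniform ellipticity. In \cite{LMW2} they showed by an example that a continuous equilibrium can fail to exist when the diffusion degenerates. In our problem the control set is unbounded, and whether the diffusion degenerates is the question to be answered. We therefore need estimates independent of $\kappa$.

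For fixed $\kappa$ we take marginal utility as the space variable, as Mbodji \cite{Mbodji} does for expected utility. The averaged discount rate in \eqref{dual} is the recursive analogue of the one used there. The series construction in Appendix D adapts ideas of Duchon and Robert \cite{DR} and of Cabr\'e, Fontich, and de la Llave \cite{CFL}.

\medskip
Section \ref{sec:model} formulates the problem, and Section \ref{sec:HJB} gives the equilibrium HJB equation. The main results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:int}. All proofs are in Section \ref{sec:proofs}.

\section{The model and problem formulation}\label{sec:model}

Let $W$ be a one-dimensional Brownian motion with its augmented filtration. The coalition's wealth satisfies
\begin{equation}\label{state}
dX(s)=X(s)\Big[\nu+(\mu-\nu)\pi(s)-\sum_{i=1}^Nc_i(s)\Big]ds+\sigma\pi(s)X(s)dW(s),\qquad X(t)=x>0,
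\end{equation}
where $\mu>\nu$ and $\sigma>0$. Here $\pi$ is the total proportion in the stock, and $c_i$ is the proportion consumed by agent $i$. A \emph{control} is a progressively measurable pair $(\pi,c)$ such that $c_i\ge0$ and $\pi,c_i,c_i^\alpha$ are bounded. Agent $i$'s utility is $J_i(t,x;\pi,c)=Y_i(t)$, where
\begin{equation}\label{BSDE}
Y_i(s)=\E_s\Big[\int_s^Tg_i(c_i(r)X(r),Y_i(r))dr+h_i(X(T))\Big],
\end{equation}
$$g_i(q,Y)=\alpha^{-1}\Big[q^\alpha\big((1-\gamma)Y\big)^{1-\frac{\alpha}{1-\gamma}}-\rho_i(1-\gamma)Y\Big].$$
We allow $0<\gamma\ne1$, $0\neq\alpha<1$, and $\rho_i\in\R$. We take the unique solution for which $\log[(1-\gamma)Y_iX^{\gamma-1}]$ is bounded; see Appendix A. The coalition's objective is $J=\frac1N\sum_iJ_i$.

Throughout, $z=\log x$, $Z=\log X$, $\Sigma=\sigma\pi$, $\one=(1,\dots,1)^\top$, and
$$\kappa=\frac{\mu-\nu}\sigma,\quad a=\frac{\kappa^2}2,\quad \psi=\frac1{1-\alpha},\quad \chi=\gamma\psi,\quad\beta=\frac{1-\gamma}\gamma,\quad p=\frac{1-\chi}{1-\gamma}.$$
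Thus $\psi$ is the EIS, $\beta(p-1)=1-\psi$, and $\frac{1-\gamma}\alpha(p-1)=-\chi$. To a function $\theta=(\theta_1,\dots,\theta_N)^\top$ of $z$ we associate
$$\Theta^i=\frac{x^{1-\gamma}\theta_i}{1-\gamma},\quad S=\sum_i\theta_i,\quad m_i=\theta_i+\frac{\theta_{i,z}}{1-\gamma},\quad m=\sum_im_i,\quad \Gamma=\gamma-\frac{m_z}m.$$
Then $\Theta^i_x=x^{-\gamma}m_i$, and $\Gamma$ is the relative risk aversion of $\sum_i\Theta^i$. We write $C_b^\infty$ for the smooth functions with bounded derivatives of all orders, including order zero.

\medskip
\noindent\textbf{(A1)} $h_i(x)=x^{1-\gamma}\eta_i(\log x)/(1-\gamma)$, where $\eta_i\in C_b^\infty(\R)$, and $\eta_i$ and the associated functions $m_i$ and $\Gamma$ have positive lower bounds.

\medskip
Let $\mathscr H$ be the set of \emph{common} bequest utilities $h=h_1=\dots=h_N$ satisfying (A1). We identify $h$ with its scalar profile $\eta$ and use the metric of $C_b^2(\R)$. Every $h\in\mathscr H$ is increasing and strictly concave, and nearby elements have uniformly close relative risk aversions. The model of \cite{WZ} is the CRRA case $\eta\equiv1$, with $\gamma,\alpha\in(0,1)$.

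\begin{definition}
A feedback strategy $(\bar\pi,\bar c)(t,z)$ is \emph{regular} if its components belong to $C_b^\infty$ and have positive lower bounds. It is an \emph{equilibrium} if, for all $t<T$, $x>0$, and all controls $(\pi,c)$,
$$\limsup_{\eps\downarrow0}\frac{J(t,x;\pi^\eps,c^\eps)-J(t,x;\bar\pi,\bar c)}\eps\le0,$$
where $(\pi^\eps,c^\eps)$ equals $(\pi,c)$ on $[t,t+\eps)$ and follows $(\bar\pi,\bar c)$ afterwards. On the infinite horizon, $J_i$ means the limit as $T\to\infty$ of the utility with CRRA bequest, and the existence of these limits is part of the definition.
\end{definition}

This is the equilibrium Pareto strategy of \cite{WZ}, with the proportions allowed to depend on wealth.

\section{The equilibrium HJB equation}\label{sec:HJB}

The candidate strategy is
\begin{equation}\label{strategy}
\bar\pi=\frac{\mu-\nu}{\Gamma\sigma^2},\qquad \bar c_i=m^{-\psi}\theta_i^p .
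\end{equation}
Since $m=S+S_z/(1-\gamma)$, the following are functions of $(\theta,S_z)$:
$$b=\nu-\sum_j\bar c_j,\qquad G_i=(1-\gamma)\big[b\theta_i+\alpha^{-1}(\bar c_im-\rho_i\theta_i)\big].$$
The \emph{equilibrium HJB equation} is the fully nonlinear system
\begin{equation}\label{HJB}
\theta_t+b(\theta,S_z)\theta_z+G(\theta,S_z)+\Big[\frac a{\Gamma^2}(\partial_z-\gamma)+\frac{2a}\Gamma\Big](\partial_z+1-\gamma)\theta=0 .
\end{equation}
A solution is \emph{regular} if it belongs to $C_b^\infty$ and $\theta_i,m,\Gamma$ have positive lower bounds. For solutions independent of $z$, we have $\bar\pi=\pi_M$, and \eqref{HJB} is the equilibrium ODE of \cite{WZ}. We shall also use
\begin{equation}\label{kd}
k_i=\frac{\bar c_im}{\theta_i}=(\theta_im^\beta)^{p-1},\qquad d_i=k_i+\frac{1-\gamma}\alpha(\rho_i-k_i)=-\partial_Yg_i(\bar c_ix,\Theta^i).
\end{equation}
Thus $d_i$ is the rate at which agent $i$ discounts marginal changes of future utility.

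\begin{proposition}\label{prop:ver}
Under {\rm(A1)}, a regular strategy on $[0,T]$ is an equilibrium if and only if it is given by \eqref{strategy} for a regular solution of \eqref{HJB} with $\theta_i(T)=\eta_i$. Every regular solution on $[0,\infty)$ gives an infinite-horizon equilibrium.
\end{proposition}

We measure the risk taken in equilibrium by the expected realized variance
$$Q(t,z)=\E\Big[\int_t^T\Sigma(s)^2ds\,\Big|\,Z(t)=z\Big],\qquad \Sigma(s)=\sigma\bar\pi(s,Z(s)).$$

\begin{proposition}\label{prop:wp}
Under {\rm(A1)}, for every $\kappa>0$, equation \eqref{HJB} has a unique regular solution on $[0,T]$ with $\theta_i(T)=\eta_i$. If $\kappa\le1$, then
\begin{equation}\label{bounds}
|\log\theta_i|+|\log m|+|\theta_z|\le K,\qquad \frac{S_{zz}}{1-\gamma}\le K,\qquad Q\le K.
\end{equation}
The constant $K$ depends only on $N,\gamma,\alpha,\nu,\rho,T$ and on bounds for $|\log\eta_i|$ and $|\log m(T,\cdot)|$.
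\end{proposition}

\section{The main results}\label{sec:main}

\subsection{Finite horizon: gambling is generic}

\begin{definition}\label{def:gamble}
Fix the preferences, $\nu$, and $T$. The coalition \emph{gambles} if there is a $\delta>0$ with the following property. For every $\kappa\in(0,\delta]$ there is an interval $I_\kappa\subset[-1/\delta,1/\delta]$ of length $\delta$ such that the regular equilibrium satisfies
\begin{equation}\label{gamble}
\Prob\Big(\int_0^T\sigma^2\bar\pi(s,Z(s))^2ds\ge\delta\Big)\ge\delta
\end{equation}
whenever $Z(0)\in I_\kappa$.
\end{definition}

Under Merton's rule, the integral in \eqref{gamble} equals $\kappa^2T/\gamma^2$. So a gambling coalition holds, in some states, a multiple of $\pi_M$ of order at least $1/\kappa$.

\begin{theorem}\label{thm:finite}
Fix $N,\gamma,\alpha,\nu,\rho$ and $T>0$.

{\rm(i)} If $\rho_1,\dots,\rho_N$ are not all equal, then the coalition gambles for every $h$ in an open dense subset of $\mathscr H$.

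{\rm(ii)} Let $\rho_1=\dots=\rho_N$ and $h\in\mathscr H$. If $\gamma\le1-\alpha$, or if $h$ is sufficiently close to the CRRA bequest, then $\sigma\bar\pi\le C\kappa$ for all $\kappa\in(0,1]$, with $C$ independent of $\kappa$.
\end{theorem}

\subsection{Infinite horizon: gambling with homothetic preferences}

A constant positive solution $\theta^*$ of \eqref{HJB} gives an equilibrium with $\bar\pi=\pi_M$. Such a solution exists for small $\kappa$ under the following condition, which for $i=j$ says that the one-agent consumption rate at $\kappa=0$ is positive.

\medskip
\noindent\textbf{(A2)} $\rho_i+(\psi-1)(\rho_j-\nu)>0$ for all $i,j$.

\begin{theorem}\label{thm:infinite}
Let {\rm(A2)} hold and let the $\rho_i$ not all be equal. For every $T>0$ there is a $\delta>0$ such that, for every $\kappa\in(0,\delta]$ and every $x>0$, the infinite-horizon problem has a regular equilibrium which satisfies \eqref{gamble} when $X(0)=x$. This equilibrium is periodic in log wealth, and converges exponentially fast to a constant equilibrium as $t\to\infty$.
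\end{theorem}

\subsection{The critical Sharpe ratio for two agents}

Let $N=2$, $\rho_1\neq\rho_2$, and let $\theta^*$ be a constant positive solution of \eqref{HJB}. With $k_i$ from \eqref{kd}, $\omega_i=\theta_i^*/S^*$, and $\bar k=\sum_i\omega_ik_i$, put
$$A=\psi\omega_1\omega_2(\rho_1-\rho_2)^2,\qquad D_1=\bar k+\chi(k_1+k_2-\bar k),\qquad D_0=\chi k_1k_2-(1-\gamma)A.$$

\begin{theorem}\label{thm:wave}
Suppose that $D_0>0$, which is automatic if $\gamma>1$. Define $\kappa_c>0$ by
$$\kappa_c^2=2\gamma^2A^2\max_{q>0}\frac{q}{(q^2+D_1q+D_0)(2q+D_1)^2}.$$

{\rm(i)} If $\kappa>\kappa_c$, then $\theta^*$ is the only regular solution of \eqref{HJB} on $[0,\infty)$ for which $\sup_t\|\theta(t)-\theta^*\|_{C_b^2}$ is sufficiently small.

{\rm(ii)} If $\kappa<\kappa_c$, then arbitrarily close to $\theta^*$ there are regular solutions which are periodic functions of $z-vt$ for some speed $v$. In the corresponding equilibria, $\bar\pi(t,\cdot)-\pi_M$ takes both signs for every $t$.
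\end{theorem}

\section{Interpretation and comparisons}\label{sec:int}

\subsection{Why the coalition gambles}

Let $\theta^0$ be a smooth reference profile with $\theta_i^0,m^0>0$, and let $b^0,G^0$ be the values of $b,G$ at $(\theta^0,S_z^0)$. Put $u=\theta-\theta^0$ and $\tilde S=\one^\top u$. Define a matrix $M(t,z)$ and a vector $B(t,z)$ by Taylor's formula:
\begin{equation}\label{MB}
(b-b^0)\theta^0_z+G-G^0=Mu+B\tilde S_z+O(|u|^2+\tilde S_z^2).
\end{equation}
With all quantities evaluated at $\theta^0$, we have
\begin{equation}\label{ident}
B_i=\psi\Big(\frac{m_i}m\sum_j\bar c_j-\bar c_i\Big),\qquad \one^\top B=0,\qquad A:=\one^\top MB=-\sum_id_iB_i .
\end{equation}
The first formula follows by differentiating in $S_z$, and it implies the second. For the third, observe that
$$bS_z+\one^\top G=(1-\gamma)\Big[\nu m+(\alpha^{-1}-1)m^{1-\psi}\sum_j\theta_j^p-\alpha^{-1}\sum_j\rho_j\theta_j\Big],$$
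whose derivative in $\theta_i$ at fixed $m$ is $-d_i$.

These exact identities suggest the mechanism. A ripple in the marginal value of wealth causes a ripple in consumption. To first order this does not change the total utility, because $\one^\top B=0$. It does move utility between the agents, since an agent's share of consumption differs from the agent's share $m_i/m$ of the marginal value of wealth. Earlier managers discount these transfers at the different rates $d_i$, so for them the transfers no longer cancel.

In the absence of risk, and in a frame moving with wealth, short waves therefore satisfy $\tilde S_{tt}\approx A\tilde S_z$. A wave of frequency $\xi$ grows backward in time at the rate $\sqrt{|A\xi|/2}$. Left alone, it would destroy the concavity of the value function. Lemma \ref{lem:key} makes this argument rigorous.

\subsection{Comparison with the homogeneous solution, and scope}

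For the CRRA bequest, uniqueness and translation invariance show that $\theta$ does not depend on $z$. So the strategy of \cite{WZ} is the only regular equilibrium of their finite-horizon model. By Theorem \ref{thm:finite}, there are bequests arbitrarily close to it for which the coalition gambles, although none of its members would do so alone (take $N=1$ in part (ii)). Theorems \ref{thm:infinite} and \ref{thm:wave} show that on the infinite horizon the homogeneous ansatz misses equilibria.

The waves of Theorem \ref{thm:wave} can be stationary. Replacing $(\nu,\rho_i)$ by $(\nu+\Delta,\rho_i+\alpha\Delta)$, with $\kappa$ fixed, leaves $G$ unchanged and adds $\Delta$ to $b$. So each wave becomes time-independent for one value of $\Delta$.

Our results concern small risk premia. The number $\kappa_c$ depends on the market only through $\nu+\kappa^2/(2\gamma)$. For $\gamma=2$, $\alpha=-1$, $\rho=(0.02,0.2)$, and $\nu+\kappa^2/4=2/55$, one may take $k_i=\rho_i$, and then $\kappa_c\approx0.02$. This is well below the Sharpe ratio of a stock index. The constant $\delta$ in \eqref{gamble} is not explicit and may be small. Density in Theorem \ref{thm:finite} is proved in the $C^2$ topology only, and uniqueness only among regular strategies.

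\section{Appendix: Proofs of the main results}\label{sec:proofs}

\subsection*{Appendix A: Proofs of Propositions \ref{prop:ver} and \ref{prop:wp}}

\step{Step 1. The utilities.}
Given a control, let $\tilde\Prob$ have density $\mathcal E((1-\gamma)\int\Sigma dW)$. Then $Y_i=v_iX^{1-\gamma}/(1-\gamma)$ solves \eqref{BSDE} if and only if
$$v_i(s)=\tilde\E_s\Big[\eta_i(Z(T))+\int_s^Tf_i(r,v_i(r))dr\Big],$$
$$f_i(r,v)=(1-\gamma)\Big[\Big(\nu+\kappa\Sigma-\frac\gamma2\Sigma^2-\sum_jc_j-\frac{\rho_i}\alpha\Big)v+\frac{c_i^\alpha}\alpha v^{1-\frac\alpha{1-\gamma}}\Big].$$
In the variable $w=v^{\alpha/(1-\gamma)}$, the ODE $-\dot v=f_i$ reads $-\dot w=O(1)w+c_i^\alpha$. Hence solutions of $-\dot w=-Cw$ and $-\dot w=Cw+C$ give positive deterministic barriers. Truncate $f_i$ outside their range. The existence, uniqueness, and comparison theorems for Lipschitz BSDEs \cite{EPQ} then give a unique solution with $\log v_i$ bounded.

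For a regular strategy, the same barriers and Schauder theory give $v_i(s)=\theta_i(s,Z(s))$, where $\theta_i\in C_b^\infty$ solves
\begin{equation}\label{eval}
\theta_{i,t}+(1-\gamma)H_i(\sigma\bar\pi,\bar c)=0,\qquad \theta_i(T)=\eta_i,
\end{equation}
$$H_i(\Sigma,c)=\frac{\Sigma^2}2(m_{i,z}-\gamma m_i)+\Big(\nu+\kappa\Sigma-\sum_jc_j\Big)m_i+\alpha^{-1}\Big(c_i^\alpha\theta_i^{1-\frac\alpha{1-\gamma}}-\rho_i\theta_i\Big).$$

\step{Step 2. Verification.}
For a deviation on $[t,t+\eps)$, put $\Delta_i(s)=v_i(s)-\theta_i(s,Z(s))$. By It\^o's formula,
$$\Delta_i(s)=\tilde\E_s\int_s^{t+\eps}\Big\{(1-\gamma)\big[H_i(\Sigma,c)-H_i(\sigma\bar\pi,\bar c)\big]+O(|\Delta_i|)\Big\}dr.$$
Thus $\Delta_i=O(\eps)$, and the gain from the deviation is
$$\frac{x^{1-\gamma}}N\,\tilde\E\int_t^{t+\eps}\sum_i\big[H_i(\Sigma,c)-H_i(\sigma\bar\pi,\bar c)\big]dr+O(\eps^2).$$
So the strategy is an equilibrium if it maximizes $\sum_iH_i$ pointwise, and constant deviations give the converse. The first-order conditions are $m=\bar c_i^{\alpha-1}\theta_i^{1-\alpha/(1-\gamma)}$ and $\sigma\bar\pi\Gamma=\kappa$. They force positive lower bounds for $m$ and $\Gamma$, and are sufficient when $m,\Gamma>0$. They turn \eqref{eval} into \eqref{HJB}.

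Now let $\theta$ be a regular solution on $[0,\infty)$, and let $\underline k=\inf k_i>0$. For $w_0>0$, put $w(t)=1+(w_0-1)e^{-\underline k(T-t)}$ and $\hat\theta_i=\theta_iw^{(1-\gamma)/\alpha}$. With the strategy held fixed, substituting $\hat\theta_i$ in the left side of \eqref{eval} gives
$$\frac{1-\gamma}\alpha\,\frac{\hat\theta_i}w\,(\underline k-k_i)(w-1).$$
So $\hat\theta_i$ is a supersolution if it lies above $\theta_i$, and a subsolution if it lies below. A large and a small value of $w_0$, independent of $T$, enclose the solution with terminal value $1$. That solution therefore converges to $\theta_i$ as $T\to\infty$, uniformly in $z$ and on bounded time intervals. The utilities of deviations converge as well, by the stability of BSDEs. This proves Proposition \ref{prop:ver}.

\step{Step 3. A semilinear form.}
Given a regular solution, take $y=\gamma z-\log m$ as the space variable, and write $x=\mathcal X(t,y)$. Then $\sum_i\Theta^i_x=e^{-y}$. Put
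$$\phi_i=\theta_im^\beta,\qquad U_i=\Theta^i=\frac{e^{\beta y}\phi_i}{1-\gamma},\qquad w_i=\phi_i+\frac{\phi_{i,y}}\beta=\frac{\gamma m^\beta m_i}\Gamma,\qquad P=\mathcal X_y.$$
We have $P=\mathcal X/\Gamma=e^y\sum_iU_{i,y}$ and $k_i=\phi_i^{p-1}$. The amount consumed, $q_i=\bar c_ix=(1-\gamma)e^yk_iU_i$, satisfies $\partial_qg_i(q_i,U_i)=e^{-y}$. Equation \eqref{HJB} says that
$$\Theta^i_t+aP^2\Theta^i_{xx}+\Big(\nu x+2aP-\sum_jq_j\Big)\Theta^i_x+g_i=0.$$
By the chain rule, this is equivalent to
\begin{equation}\label{U}
U_{i,t}+aU_{i,yy}+\tilde bU_{i,y}+g_i(q_i,U_i)=0,
\end{equation}
where $\tilde b$ is determined by the vanishing of
$$F:=\mathcal X_t+aP_y+(\tilde b-2a)P-\nu\mathcal X+\sum_jq_j .$$
Suppose that \eqref{U} holds with some smooth $\tilde b$. Differentiate it in $y$, sum over $i$, and multiply by $e^y$. Since $\partial_y[g_i(q_i,U_i)]=e^{-y}q_{i,y}-d_iU_{i,y}$, the result is
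\begin{equation}\label{Fy}
F_y=(\tilde b-\nu-a+\bar d)P,\qquad \bar d=\frac{\sum_jw_jd_j}{\sum_jw_j}.
\end{equation}
Hence every regular solution gives a solution of
\begin{equation}\label{dual}
\phi_{i,t}+a(\partial_y+\beta)^2\phi_i+\tilde b(\partial_y+\beta)\phi_i+\frac{1-\gamma}\alpha(k_i-\rho_i)\phi_i=0,\qquad \tilde b=\nu+a-\bar d,
\end{equation}
in $C_b^\infty$, with positive lower bounds for $\phi_i$ and $\sum_jw_j$.

Conversely, given such a $\phi$, put $P=\gamma^{-1}e^{y/\gamma}\sum_jw_j$ and $\mathcal X=\int_{-\infty}^yP$. Then $e^{-y/\gamma}\mathcal X$ belongs to $C_b^\infty$ and has a positive lower bound. By \eqref{Fy}, $F_y=0$. As $F=O(e^{y/\gamma})$, we get $F=0$, and we recover a regular solution of \eqref{HJB}.

The nonlinearity in \eqref{dual} is a smooth function of $(\phi,\phi_y)$ where $\phi_i>0$ and $\sum_jw_j>0$. The usual contraction argument in $C_b^1$ gives uniqueness and a local smooth solution. This solution continues as long as $\phi_i$ and $w_i$ stay between positive constants.

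\step{Step 4. Global existence.}
Work on the maximal interval ending at $T$ on which the solution exists and all $w_i$ have, locally in time, positive lower bounds. Put $L_i=\log k_i$ and $\bar k=\sum_jw_jk_j/\sum_jw_j$. From \eqref{dual} and $(1-\psi)d_j=(1-\chi)k_j-(1-\gamma)\psi\rho_j$, we get
$$-L_{i,t}=aL_{i,yy}+b_iL_{i,y}+\chi(\bar k-k_i)-\bar k+O(1).$$
Here $b_i$ is bounded on compact time intervals, and the term $O(1)$ is bounded in terms of the parameters, uniformly for $\kappa\le1$. Moreover, $\bar k-k_i$ is a combination of the differences $L_j-L_i$ with nonnegative coefficients. The maximum principle for cooperative systems bounds $\max_iL_i$ from above. The zero-order terms are then bounded, and the scalar maximum principle bounds $L_i$ from below. Thus
\begin{equation}\label{phib}
|\log\phi_i|+|\tilde b|\le K,
\end{equation}
where, for $\kappa\le1$, $K$ has the dependence stated in Proposition \ref{prop:wp}. Applying $1+\beta^{-1}\partial_y$ to \eqref{dual} gives
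\begin{equation}\label{w}
w_{i,t}+a(\partial_y+\beta)^2w_i+(\partial_y+\beta)(\tilde bw_i)+\Big[\frac{1-\gamma}\alpha(k_i-\rho_i)-\chi k_i\Big]w_i+\chi k_i\phi_i=0.
\end{equation}
This is a linear equation in divergence form, with bounded coefficients and a bounded positive source. By Aronson's theorem \cite{Aronson}, its fundamental solution lies between two Gaussian kernels, with constants depending only on $a$, $T$, and the bounds of the coefficients. So $w_i$ stays between positive constants, which may depend on $\kappa$. The solution is therefore global, and $m_i>0$.

\step{Step 5. Bounds independent of $\kappa$.}
The function $U=\sum_iU_i$ increases in $y$, and $(1-\gamma)U$ is comparable to $e^{\beta y}$ by \eqref{phib}. For a fixed large $D$, the increment $U(y)-U(y-D)$ is thus comparable to $e^{\beta y}$. Splitting $\mathcal X=\int_{-\infty}^ye^{y'}dU(y')$ into intervals of length $D$ shows that $m^{1/\gamma}=e^{-y/\gamma}\mathcal X$ lies between positive constants. So does $\theta_i=\phi_im^{-\beta}$. The inequalities $0<m_i\le m$ bound $\theta_z$. Since $\Gamma>0$, we have $S_{zz}/(1-\gamma)=m_z-S_z\le\gamma m-S_z\le K$.

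Finally, $F=0$ and It\^o's formula show that $\gamma Z-\log m(s,Z)$ has differential $\tilde b\,ds+\kappa dW$. Hence $\E Z(T)-z\ge-C$ when $Z(t)=z$. On the other hand,
\begin{equation}\label{Z}
dZ=(b+\kappa\Sigma-\tfrac12\Sigma^2)ds+\Sigma dW
\end{equation}
gives $\E Z(T)-z\le C-Q(t,z)/4$. So $Q\le K$. \qed

\subsection*{Appendix B: Two lemmas}

By the Markov property and \eqref{bounds}, when $Z(t)=z$,
\begin{equation}\label{second}
\E\Big(\int_t^T\Sigma^2ds\Big)^2=2\E\int_t^T\Sigma(s)^2Q(s,Z(s))ds\le2KQ(t,z).
\end{equation}
The first lemma carries a lower bound for $Q$ back to time zero.

\begin{lemma}\label{lem:back}
Let a regular solution satisfy \eqref{bounds}. Suppose that, for some $t_0\in[0,T)$ and $\delta_1>0$, we have $Q(t_0,\cdot)\ge\delta_1$ on an interval $I\subset[-1/\delta_1,1/\delta_1]$ of length $\delta_1$. There is a $\delta>0$, depending only on $\delta_1,K,T,N,\gamma,\alpha,\nu$, with the following property. If $\kappa\le\delta$, then \eqref{gamble} holds for all $Z(0)$ in an interval of length $\delta$ in $[-1/\delta,1/\delta]$.
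\end{lemma}

\begin{proof}
Regard $b$ as a function of $(s,z)$. It is bounded, and since $m_z/m<\gamma$,
$$\partial_zb=\psi\frac{m_z}m\sum_j\bar c_j-p\sum_j\bar c_j\frac{\theta_{j,z}}{\theta_j}\le C.$$
Let $z^*$ solve $\dot z^*=b(s,z^*)$, with $z^*(t_0)$ the midpoint of $I$. Take $\delta_2\in(0,1)$, $\kappa\le\delta_2$, and $|z-z^*(0)|\le\delta_2$. Suppose that $Q(0,z)\le\delta_2^2$, and start $Z$ at $(0,z)$. By \eqref{Z}, the drift of $\mathcal D=(\delta_2^2+(Z-z^*)^2)^{1/2}$ is at most $C\mathcal D+\kappa^2+2\Sigma^2/\delta_2$. Hence $\E\mathcal D(t_0)\le C\delta_2$. For small $\delta_2$, this gives $\Prob(Z(t_0)\in I)\ge1/2$, and so $Q(0,z)\ge\delta_1/2>\delta_2^2$, a contradiction.

Thus $Q(0,z)>\delta_2^2$ for all these $z$. By \eqref{second} and the Paley--Zygmund inequality, $\int_0^T\Sigma^2ds\ge\delta_2^2/2$ with probability at least $\delta_2^2/(8K)$.
\end{proof}

The second lemma is the central estimate. It concerns a sequence of problems, whose index we suppress. Fix $\iota\in\{0,1\}$ and $R\ge1$, let $\eps\to0$, and put
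$$\ell=\eps^{2+\iota},\qquad t_0=T-R\eps,\qquad [f]=\frac1{2\sqrt\ell}\int_{-\sqrt\ell}^{\sqrt\ell}f(z)e^{-\ii z/\ell}dz .$$
The symbol $o(\cdot)$ refers to this sequence. It is uniform in time and space, but may depend on $R$.

\begin{lemma}\label{lem:key}
Let $\kappa=o(\ell)$, and let $\theta$ be regular solutions satisfying \eqref{bounds} with a fixed $K$. Let $\theta^0$ be profiles on $[t_0,T]\times\R$ with $\|\theta^0\|_{C_b^2}\le K$ and $\theta^0_i,m^0\ge1/K$. In the notation of \eqref{MB}--\eqref{ident}, assume the following.
\begin{enumerate}
\item[\rm(a)] $\theta^0_t+b^0\theta^0_z+G^0=o(\ell^2/\eps)$.
\item[\rm(b)] $|B|\le K(T-t)^\iota$, and $A=(T-t)^\iota\big(A_0+O(|z|)+o(1)\big)$ for a constant $A_0$.
\item[\rm(c)] $u(T,z)=\frac{\ell^2}N\Phi(z/\ell)\one+\frac{\ell^2}\eps\Psi(z/\ell)$, where $\one^\top\Psi=0$, $\|(\Phi,\Psi)\|_{C_b^1}\le K$, and
$$[\Phi(\cdot/\ell)]\to\varphi_0,\qquad[\one^\top M(T,0)\Psi(\cdot/\ell)]\to\varphi_1.$$
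\item[\rm(d)] Every point of $[-2/\ell,2/\ell]$ lies within $o(\ell)$ of a point where $Q(t_0,\cdot)=o(\ell^2)$.
\end{enumerate}
Then the solution of
\begin{equation}\label{ODE}
\varphi''(r)=\ii A_0r^\iota\varphi(r),\qquad\varphi(0)=\varphi_0,\quad\varphi'(0)=\varphi_1
\end{equation}
satisfies $|\varphi(R)|\le CR^6$, where $C$ depends only on $K,N,\gamma,\alpha,\nu,\rho$.
\end{lemma}

\begin{proof}
Constants $C$ in this proof do not depend on $R$.

\step{Step 1. A consequence of concavity.}
Let $\mathfrak n$ be the least number $\ge\ell$ such that
$$|u(t,z)|+|\tilde S(t,z)|^{1/2}\le\mathfrak n(1+|z|)\quad\hbox{on }[t_0,T]\times\R.$$
Clearly $\mathfrak n\le C$. The function $f=\tilde S(t,\cdot)/(1-\gamma)$ satisfies $f''\le C$, so for every $\mathfrak m>0$,
$$|f'(z)|\le\frac2{\mathfrak m}\max_{|z'-z|\le\mathfrak m}|f(z')|+C\mathfrak m.$$
From now on take $\mathfrak m=\mathfrak n(1+|z|)$. Then
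\begin{equation}\label{Landau}
|\tilde S_z(t,z)|\le C\mathfrak m.
\end{equation}

\step{Step 2. Wealth follows the riskless path.}
For $z\in\R$, let $z_s$ solve $\dot z_s=b^0(s,z_s)$ with $z_T=z$. Then $z_s-z=o(1)$ and $\partial_zz_s=1+o(1)$. Fix $|z|\le1/\ell$. By (d), we can start $Z$ at time $t_0$ from a point within $o(\ell)$ of $z_{t_0}$ at which $Q=o(\ell^2)$. On the segment between $z_s$ and $Z(s)$,
\begin{equation}\label{seg}
|u|+|\tilde S_z|\le C\big(\mathfrak m+|Z(s)-z_s|\big).
\end{equation}
By \eqref{second}, both $\int\Sigma dW$ and $\int(\kappa\Sigma-\frac12\Sigma^2)ds$ are $o(\ell)$ in $L^2$. Thus \eqref{Z} and \eqref{seg} give
$$\|Z(s)-z_s\|_{L^2}\le o(\ell)+C\int_{t_0}^s\big(\mathfrak m+\|Z(s')-z_{s'}\|_{L^2}\big)ds',$$
and hence
\begin{equation}\label{close}
\|Z(s)-z_s\|_{L^2}=o(\mathfrak m).
\end{equation}

\step{Step 3. An approximate linear equation.}
Apply It\^o's formula to $u(s,Z(s))$. The term $\frac12\Sigma^2\theta_{zz}$ cancels against the same term in \eqref{HJB}, while $\theta$ and $\theta_z$ are bounded. Using (a) and \eqref{MB}, we obtain
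\begin{equation}\label{du}
du=-\Big\{Mu+B\tilde S_z+O\big(|u|^2+\tilde S_z^2+\Sigma^2+\kappa^2\big)+o(\ell^2/\eps)\Big\}ds+\Sigma u_zdW.
\end{equation}
The functions $u$ and $u_z$ are bounded, and $u(T,\cdot)=o(\ell)$. Taking expectations and using \eqref{seg}--\eqref{close}, we first get
\begin{equation}\label{usmall}
u(t,z_t)=o(\mathfrak m).
\end{equation}
Next, let the row vector $\zeta$ solve $\partial_s\zeta(t,s)=\zeta(t,s)M(s,z_s)$ with $\zeta(t,t)=\one^\top$. Then $\zeta(t,s)=\one^\top+(s-t)(\one^\top M(s,z_s)+o(1))$. Since $\one^\top B=0$,
$$\mathcal K(t,s):=\zeta(t,s)B(s,z_s)=(s-t)\big\{A(s,z_s)+o(1)(T-s)^\iota\big\},\qquad\int_t^T|\mathcal K|ds\le CR^3\ell .$$
Take the expectation of $d(\zeta u)$ over $[t,T]$, where $t=T-\eps r$. By \eqref{seg}--\eqref{close} and (d), the remainders in \eqref{du} contribute $o(\mathfrak m^2)$. So does the replacement of $Z(s)$ by $z_s$ in $M$, in $B$, and in the two boundary terms. With (c), this gives
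\begin{equation}\label{law}
\begin{aligned}
\tilde S(t,z_t)={}&\ell^2\big\{\Phi(z/\ell)+r\one^\top M(T,z)\Psi(z/\ell)\big\}\\
&+\int_t^T\mathcal K(t,s)\,\E\tilde S_z(s,Z(s))ds+o(\mathfrak m^2).
\end{aligned}
\end{equation}

\step{Step 4. A polynomial bound.}
By \eqref{law}, $|\tilde S(t,z_t)|\le CR^3\ell\mathfrak m+o(\mathfrak m^2)$ for $|z|\le1/\ell$. For $|z|>1/\ell$, we have trivially $|u|+|\tilde S|^{1/2}\le C\ell(1+|z|)$. Together with \eqref{usmall}, this shows that $\mathfrak n\le C\ell+C(R^3\ell\mathfrak n)^{1/2}+o(\mathfrak n)$. So eventually
\begin{equation}\label{poly}
\mathfrak n\le CR^3\ell .
\end{equation}

\step{Step 5. The Fourier coefficient.}
Now let $|z|\le\sqrt\ell$. By \eqref{close} and \eqref{poly}, there are numbers $\delta\to0$ such that $\Prob(|Z(s)-z_s|>\delta\ell)=o(1)$. Using \eqref{seg} on this event, we get
\begin{equation}\label{BV}
\E\big|\tilde S_z(s,Z(s))-\tilde S_z(s,z_s)\big|\le\int_{z_s-\delta\ell}^{z_s+\delta\ell}|\tilde S_{zz}(s,z')|dz'+o(\ell).
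\end{equation}
For fixed $s$, these intervals lie in one interval $I$ of length $O(\sqrt\ell)$. The one-sided bound on $\tilde S_{zz}$ gives $\int_I|\tilde S_{zz}|\le C(|I|+\sup_I|\tilde S_z|)=O(\sqrt\ell)$. By Fubini's theorem, the right side of \eqref{BV} has mean $o(\ell)$ over $|z|\le\sqrt\ell$.

Put $\hat\varphi(r)=\ell^{-2}[z\mapsto\tilde S(t,z_t)]$ with $t=T-\eps r$. By \eqref{poly}, $|\hat\varphi|\le CR^6$. Integration by parts, with \eqref{Landau} and $\partial_zz_t=1+o(1)$, gives $[\tilde S_z(t,z_t)]=\ii\ell\hat\varphi(r)+o(\ell)$. Applying $\ell^{-2}[\,\cdot\,]$ to \eqref{law}, we find
$$\hat\varphi(r)=\varphi_0+r\varphi_1+\ii A_0\int_0^r(r-r')(r')^\iota\hat\varphi(r')dr'+o(1),\qquad0\le r\le R .$$
By Gronwall's inequality, $\hat\varphi(R)\to\varphi(R)$. The lemma follows.
\end{proof}

\subsection*{Appendix C: Proof of Theorem \ref{thm:finite}}

\step{Step 1. The reference profile.}
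Let the $\rho_i$ not all be equal, and let $\bar\rho$ be their arithmetic mean. Fix $\eta^0\in\mathscr H$, and write $\tau=T-t$. By matching powers of $\tau$, we find $\theta^0=\sum_{n=0}^6\tau^n\theta^{(n)}(z)$, with $\theta^{(n)}\in C_b^\infty$ and $\theta^{(0)}=\eta^0\one$, such that
$$\theta^0_t+b^0\theta^0_z+G^0=O(\tau^6)$$
for small $\tau$. Take $\iota=1$, so that $\ell=\eps^3$. Then (a) of Lemma \ref{lem:key} holds.

We have $\theta^{(1)}_i=-\frac{1-\gamma}\alpha\rho_i\eta^0$ plus a term independent of $i$. Therefore, up to $O(\tau^2)$,
$$\frac{m_i}m=\frac1N\Big(1-\tau\frac{1-\gamma}\alpha(\rho_i-\bar\rho)\Big),\qquad\frac{\bar c_i}{\sum_j\bar c_j}=\frac1N\Big(1-p\tau\frac{1-\gamma}\alpha(\rho_i-\bar\rho)\Big).$$
Let $c^0(z)>0$ be the common value of the $\bar c_i$ at $t=T$. By \eqref{ident} and \eqref{kd},
$$B_i=-\tau\psi\chi c^0(z)(\rho_i-\bar\rho)+O(\tau^2),\qquad A=\tau\psi\chi\frac{1-\gamma}\alpha c^0(z)\sum_i(\rho_i-\bar\rho)^2+O(\tau^2).$$
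So (b) holds with a real $A_0\ne0$.

\step{Step 2. Proof of (i).}
Fix a small $\delta_0>0$ and put
$$\eta^\ell(z)=\eta^0(z)+\delta_0\ell^2\cos(z/\ell),\qquad\ell\le1.$$
Then $\|\eta^\ell-\eta^0\|_{C_b^2}\le3\delta_0$, and $\eta^\ell\in\mathscr H$. Near $\eta^0$, the bounds \eqref{bounds} hold with one constant $K$.

Let $\varphi$ solve \eqref{ODE} with $\varphi_0=N\delta_0/2$ and $\varphi_1=0$. This is Airy's equation along a ray. One solution, up to a factor, tends to zero, and all others have modulus of order $r^{-1/4}\exp(\frac23\sqrt{|A_0|/2}\,r^{3/2})$; see \cite{Olver}. Since $(|\varphi|^2)''=2|\varphi'|^2\ge0$ and $\varphi'(0)=0$, our solution does not tend to zero. So we can fix $R$ with $|\varphi(R)|>CR^6$, where $C$ is the constant of Lemma \ref{lem:key}.

We claim that there is a $\delta>0$ such that, whenever $\eps\le\delta$, $\kappa\le\delta\ell$, and $\eta\in\mathscr H$ satisfies $\|\eta-\eta^\ell\|_{C_b^2}\le\delta\ell^2$,
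\begin{equation}\label{claim}
Q(T-R\eps,\cdot)\ge\delta\ell^2\quad\hbox{on some interval of length $\delta\ell$ in }[-2/\ell,2/\ell].
\end{equation}
Otherwise, take counterexamples with $\delta\to0$. They satisfy (d). They also satisfy (c), with $\Psi=0$ and $\Phi\to N\delta_0\cos$ in $C_b^1$. This contradicts Lemma \ref{lem:key}.

Fix one such $\eps$ with $R\eps<T$. By \eqref{claim} and Lemma \ref{lem:back}, the coalition gambles for every $\eta$ in a neighborhood of $\eta^\ell$. As $\eta^0$ was arbitrary and $\delta_0$ arbitrarily small, (i) follows.

\step{Step 3. Proof of (ii).}
If the discount rates are equal, uniqueness makes $\phi_i,w_i,k_i$ independent of $i$. Put $\varrho=w_i/\phi_i=\gamma m/(\Gamma S)$. Then $\tilde b_y=-(1-\chi)k_i(\varrho-1)$, and \eqref{dual} and \eqref{w} give
$$\varrho_t+a\varrho_{yy}+(2a\beta\varrho+\tilde b)\varrho_y-k_i(\varrho-1)\big((1-\chi)\varrho+\chi\big)=0.$$
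The constant $\varrho_1=\max\{1,\sup\varrho(T,\cdot)\}$ is a supersolution provided $(\chi-1)\varrho_1\le\chi$. This holds if $\chi\le1$, that is, if $\gamma\le1-\alpha$. It also holds near the CRRA bequest, for which $\varrho_1=1$. Then $\varrho\le\varrho_1$, and $\sigma\bar\pi=\kappa\varrho S/(\gamma m)\le C\kappa$ by \eqref{bounds}. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm:infinite}}

We construct a solution on $[T,\infty)$ which tends to a constant, and whose ripple at time $T$ has a size independent of $\kappa$. We then continue it to $[0,T]$ and apply Lemma \ref{lem:key}.

\step{Step 1. Constant solutions.}
A constant $\theta^*$ solves \eqref{HJB} exactly when $k_i=\rho_i+\varkappa$ for all $i$, where
\begin{equation}\label{fix}
\varkappa=(\psi-1)\Big(\sum_j\omega_j\rho_j-\nu-\frac a\gamma\Big),\qquad\omega_j=\frac{\theta^*_j}{S^*}.
\end{equation}
Any positive numbers $k_i$ determine $\phi_i=k_i^{1/(p-1)}$ and $\theta_i^*=\phi_i(\sum_j\phi_j)^{\gamma-1}$. Consider the interval spanned by the numbers $(\psi-1)(\rho_j-\nu-a/\gamma)$. By (A2), for small $\kappa$, the numbers $\rho_i+\varkappa$ are bounded away from zero for $\varkappa$ in this interval. The right side of \eqref{fix} maps the interval continuously into itself. So $\theta^*$ exists, and stays in a compact subset of $(0,\infty)^N$ as $\kappa\to0$.

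At $\theta^0=\theta^*$, the difference $d_i-\rho_i$ does not depend on $i$, and $\bar c_i=\omega_ik_i$. Hence \eqref{ident} gives
$$A=\psi\sum_i\omega_i\Big(\rho_i-\sum_j\omega_j\rho_j\Big)^2,$$
which is bounded away from zero. All constants below are uniform in small $\eps$ and $\kappa$.

\step{Step 2. Rescaling.}
Let $\iota=0$, $\ell=\eps^2$, and $\kappa\le\gamma\ell$, so that $\hat a:=a/(\gamma^2\eps^3)\le\eps$. For $t\ge T$, put
$$s=\frac{T-t}\eps-1,\qquad\xi=\frac{z+(b^0+a/\gamma^2)(T-t)}{\eps^2},\qquad u=\theta-\theta^*=\frac{\eps^4}N\Phi\one+\eps^3\Psi,$$
where $\one^\top\Psi=0$. With $\Delta=\gamma/\Gamma-1=m_z/(\gamma m-m_z)$, equation \eqref{HJB} becomes
$$\eps^{-1}u_s=\frac a{\gamma^2}u_{zz}+(M+a\beta)u+BS_z+\mathcal N_1+\frac a{\gamma^2}\mathcal N_2,$$
$$\mathcal N_1=(b-b^0)u_z+G-G^0-Mu-BS_z,\qquad\mathcal N_2=\big[(2\Delta+\Delta^2)\partial_z-\gamma\Delta^2\big](\partial_z+1-\gamma)\theta .$$
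Put $V=(\Phi,\Psi)$, and let $(V,V_\xi,V_{\xi\xi})$ range over a fixed small complex ball. Then $u$, $u_z$, $u_{zz}$, $S_z$, $S_{zz}$ are of orders $\eps^3,\eps,\eps^{-1},\eps^2,1$, respectively. Hence
$$\mathcal N_1=O(\eps^3),\quad\one^\top\mathcal N_1=O(\eps^4),\quad\mathcal N_2=O(\eps^{-1}),\quad\one^\top\mathcal N_2=O(1).$$
Divide the sum of the equations by $\eps^3$, and their projection on $\one^\perp$ by $\eps^2$. We get
\begin{equation}\label{V}
V_s=\hat aV_{\xi\xi}+(\one^\top M\Psi,\,B\Phi_\xi)+\eps EV+n_1(V,V_\xi)+\hat a\,n_2(V,V_\xi,V_{\xi\xi}).
\end{equation}
Here $E$ is a bounded constant matrix. The maps $n_1,n_2$ are holomorphic and uniformly bounded on the ball, are real for real arguments, and vanish to second order at the origin.

\step{Step 3. A resolvent estimate.}
Let $\mathcal A_n(\Phi,\Psi)=(\one^\top M\Psi,\ii nB\Phi)$ and $\varsigma=\sqrt{A/2}$. Then $\lambda_0=(1+\ii)\varsigma$ is a simple eigenvalue of $\mathcal A_1$. So $\mathcal A_1+\eps E-\hat a$ has an eigenvalue $\lambda=\lambda_0+O(\eps)$, with an eigenvector $V_1=(1,\ii B/\lambda_0)+O(\eps)$.

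For integers $j,k\ge0$ with $j+k\ge2$, put
$$n=j-k,\qquad\Lambda=j\lambda+k\bar\lambda+\hat an^2,\qquad D_{jk}=j+k+\hat an^2 .$$
For small $\eps$, we have $\operatorname{Re}\Lambda\ge0.9\varsigma(j+k)+\hat an^2$, whereas
$$|\operatorname{Re}\sqrt{\ii nA}|=\varsigma\sqrt{|n|}\le\varsigma(j+k)/\sqrt2.$$
So $|\Lambda|$ and $|\Lambda\pm\sqrt{\ii nA}|$ are comparable to $D_{jk}$. The solution of $(\Lambda-\mathcal A_n)(\Phi,\Psi)=(f,g)$ is
$$\Phi=\frac{\Lambda f+\one^\top Mg}{\Lambda^2-\ii nA},\qquad\Psi=\frac{g+\ii nB\Phi}\Lambda .$$
Since $|n|\le D_{jk}$, these formulas and a Neumann series give
\begin{equation}\label{res}
\|(\Lambda-\mathcal A_n-\eps E)^{-1}\|\le C/D_{jk}.
\end{equation}

\step{Step 4. A convergent series.}
We seek $V=\sum_{j+k\ge1}V_{jk}e^{(j\lambda+k\bar\lambda)s+\ii(j-k)\xi}$, with $V_{kj}=\bar V_{jk}$ and $V_{10}=\delta_0V_1$. Consider the weighted $\ell^1$ norms of the coefficients with weights
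$$\varpi_1=(1+|n|)^2,\qquad\varpi_2=(1+\sqrt{\hat a}\,|n|)^2,\qquad\varpi=(j+k+\hat an^2)\varpi_1 .$$
The first two weights are submultiplicative, so they define Banach algebras, and $\hat a\varpi_1\le\varpi_2$. The norm $\|V\|_\varpi$ controls $V,V_\xi$ in the first algebra, and $V,V_\xi,V_{\xi\xi}$ in the second. Expand $n_1$ in the first algebra and $n_2$ in the second. In a fixed small ball, $\mathcal N=n_1+\hat an_2$ then satisfies
$$\|\mathcal N(V)-\mathcal N(V')\|_{\varpi_1}\le C(\|V\|_\varpi+\|V'\|_\varpi)\|V-V'\|_\varpi ,$$
and contains only terms with $j+k\ge2$. Equation \eqref{V} reduces to
$$V_{jk}=(\Lambda-\mathcal A_n-\eps E)^{-1}\mathcal N(V)_{jk},\qquad j+k\ge2 .$$
By \eqref{res}, this is a contraction for small $\delta_0$, uniformly in $\eps$ and $\kappa$. The terms with $j+k\ge2$ have total norm $O(\delta_0^2)$.

For $s\le-1$, the series and all its derivatives converge uniformly and decay exponentially as $s\to-\infty$. For small $\delta_0$, the functions $\theta_i,m_i,\Gamma$ have positive lower bounds. So we have a regular solution on $[T,\infty)$, and $\theta(T,\cdot)$ satisfies (A1). Extend it to $[0,T]$ by Proposition \ref{prop:wp}. The extension is smooth across $T$, because \eqref{HJB} determines all time derivatives there. It is periodic in $z$ by uniqueness, and satisfies \eqref{bounds} with a uniform $K$. By Proposition \ref{prop:ver}, it gives an infinite-horizon equilibrium.

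\step{Step 5. Gambling.}
At $t=T$, the first Fourier coefficient of $V$ is $\delta_0e^{-\lambda}V_1+O(\delta_0^2)$. Take any sequence with $\eps\to0$ and $\kappa=o(\ell)$. After passing to a subsequence, (a)--(c) of Lemma \ref{lem:key} hold with $\theta^0=\theta^*$ and $A_0=\lim A$. With $\lambda_0$ now defined from $A_0$, we have
$$\varphi_0=\delta_0e^{-\lambda_0}+O(\delta_0^2),\qquad\varphi_1=\delta_0\lambda_0e^{-\lambda_0}+O(\delta_0^2).$$
The solution of \eqref{ODE} is therefore
$$\varphi(r)=\big(\delta_0e^{-\lambda_0}+O(\delta_0^2)\big)e^{\lambda_0r}+O(\delta_0^2)e^{-\lambda_0r}.$$
Fix $\delta_0$ small and then $R$ large, so that $|\varphi(R)|>CR^6$ for every such limit. Then (d) cannot hold along any such sequence. As in Appendix C, there is a $\delta>0$ such that \eqref{claim} holds whenever $\eps\le\delta$ and $\kappa\le\delta\ell$. Fix such an $\eps$ with $R\eps<T$, and apply Lemma \ref{lem:back}. Finally, \eqref{HJB} is invariant under translations in $z$, so the resulting interval can be moved to contain $\log x$. \qed

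\subsection*{Appendix E: Proof of Theorem \ref{thm:wave}}

\step{Step 1. The dispersion relation.}
By Step 3 of Appendix A, we may work with \eqref{dual}. At the constant solution $\phi^*$, we have $d_i-\bar d=k_i-\bar k=:f_i$ and $\sum_i\omega_if_i^2=A/\psi$. Writing $\phi_i=\phi_i^*(1+v_i)$, the linearized equation is
$$-v_t=av_{yy}+b_*v_y+\mathcal M(\partial_y)v,\qquad b_*=2a\beta+\tilde b^*,$$
$$(\mathcal M(\zeta)v)_i=-\chi k_iv_i-\sum_j\omega_j\big[(1-\chi)k_j+(\zeta+\beta)f_j\big]v_j .$$
For $N=2$, we have $k_if_i=A/\psi+(k_1+k_2-\bar k)f_i$. Hence
\begin{equation}\label{basis}
\mathcal M\one=-\bar k\one-\chi f,\qquad\mathcal Mf=-\Big(\zeta+\frac1\gamma\Big)\frac A\psi\one-\chi(k_1+k_2-\bar k)f .
\end{equation}
As $\bar k(k_1+k_2-\bar k)=k_1k_2+A/\psi$, the characteristic polynomial of $\mathcal M(\zeta)$ is
\begin{equation}\label{char}
\Lambda^2+D_1\Lambda+D_0-\gamma A\zeta .
\end{equation}
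For $\zeta=\ii\xi$, the backward growth rates are $\operatorname{Re}\Lambda-q$, where $q=a\xi^2$. For $\xi\ne0$, a root has the form $\Lambda=q+\ii\xi u$ with $u\in\R$ exactly when
\begin{equation}\label{neutral}
u(2q+D_1)=\gamma A,\qquad q^2+D_1q+D_0=u^2q/a .
\end{equation}
Eliminating $u$ gives
$$\Upsilon(q):=\frac{(q^2+D_1q+D_0)(2q+D_1)^2}q=\frac{2\gamma^2A^2}{\kappa^2}.$$
Since $D_0,D_1>0$, the function $\Upsilon$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. So this equation has no positive root if $\kappa>\kappa_c$, and two simple positive roots if $\kappa<\kappa_c$.

\step{Step 2. Proof of (i).}
The growth rates are negative at $\xi=0$ and never vanish, and $\Lambda=O(|\xi|^{1/2})$ for large $|\xi|$. So they are at most $-\delta(1+\xi^2)$ for some $\delta>0$. By Fourier inversion, after decreasing $\delta$, the kernel $\mathcal G_\tau$ of the linearized equation satisfies
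$$\|\mathcal G_\tau\|_{L^1}+\sqrt\tau\,\|\partial_y\mathcal G_\tau\|_{L^1}\le Ce^{-\delta\tau}.$$
If $\theta$ is close to $\theta^*$ in $C_b^2$, then $\mathfrak n=\sup_t\|v(t)\|_{C_b^1}$ is small, and the nonlinear terms of \eqref{dual} are $O(\mathfrak n^2)$. Duhamel's formula on $[t,T]$, with $T\to\infty$, gives $\mathfrak n\le C\mathfrak n^2$. Hence $\mathfrak n=0$.

\step{Step 3. Proof of (ii).}
Seek $\phi$ as a function of $y-(b_*+u)t$. This gives a smooth autonomous ODE in $\R^4$ with parameter $u$. Its characteristic polynomial $\mathcal P(\zeta,u)$ at $\phi^*$ is \eqref{char} with $\Lambda=u\zeta-a\zeta^2$.

Take a solution $(q_0,u_0)$ of \eqref{neutral} with $q_0=a\xi_0^2>0$. By the first equation of \eqref{neutral} and $D_0\neq0$, the only imaginary roots of $\mathcal P(\cdot,u_0)$ are $\pm\ii\xi_0$. We have $\partial_u\operatorname{Im}\mathcal P(\ii\xi_0,u_0)\ne0$. Along the curve $\operatorname{Im}\mathcal P(\ii\xi,u)=0$,
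$$\operatorname{Re}\mathcal P=q(2q+D_1)^{-2}\big(\Upsilon(q)-\Upsilon(q_0)\big),$$
which has a simple zero at $q_0$. So $\ii\mathcal P_\zeta$ and $\mathcal P_u$ are linearly independent over $\R$. This means that $\pm\ii\xi_0$ are simple roots which cross the imaginary axis with nonzero speed as $u$ varies.

Under these conditions, the Hopf bifurcation theorem \cite{CR} gives a family of small nonconstant periodic solutions, with $u$ near $u_0$, whose leading term is the corresponding eigenmode. By \eqref{basis}, $f$ is not an eigenvector of $\mathcal M(\ii\xi_0)$. So the eigenmode has $\sum_i\omega_iv_i\ne0$, and $\sum_i\phi_i=Sm^\beta$ is not constant.

Step 3 of Appendix A turns these waves into periodic travelling waves of \eqref{HJB}. If $m$ were constant, then the bounded solution $S$ of $S+S_z/(1-\gamma)=m$ would be constant too, which is impossible. So $\Gamma-\gamma=-(\log m)_z$ is not identically zero and has mean zero over a period. It takes both signs, and by \eqref{strategy} so does $\bar\pi-\pi_M$. \qed

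\end{document}
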